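# Modified Histograms on Convex Quantile Regions: An Exact Criterion for the Attainable Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

On the real line, the cells of a modified histogram lie between successive quantiles of a reference density $g$. In dimension $d\ge2$, the shells between successive depth regions may fail to give a consistent estimate. We show that convexity of the regions is not the obstacle. Every $g$ has a nested family of compact convex quantile regions for which the modified histogram is consistent whenever $D(f,g)<\infty$. Our main result determines the rates that such a family, fixed before sampling, can achieve. Assume that $g$ has a finite ninth moment, and consider the maximal expected information divergence over densities whose ratio to $g$ is 1-Lipschitz with values in $[1/2,3/2]$. A nonincreasing rate $r_n$ is attainable if and only if $\sum_n n^{-3}r_n^{-(d+3)}<\infty$. Thus $n^{-2/(d+3)}(\log n)^{\gamma}$ is attainable exactly when $\gamma>1/(d+3)$. The logarithm disappears if the regions may be redrawn for each $n$. The construction rests on a martingale of curvatures, and the converse on a monotonicity formula for the heat equation.

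## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations with unknown density $f$ on $\mathbb R^d$, and let $\mu_n$ be their empirical measure. We measure the error of a density estimate $f_n$ by the information divergence

$$D(f,f_n)=\int_{\mathbb R^d} f(x)\log\frac{f(x)}{f_n(x)}\,dx .$$

The modified histogram of Barron (1988) and Barron, Györfi and van der Meulen (1992) is designed for this loss. It is obtained in three steps.

- Choose a reference density $g$, with associated probability measure $\nu$;
- Choose an integer $m\le n$ and a partition $\mathcal P$ of $\mathbb R^d$ into $m$ cells of $\nu$-measure $1/m$;
- Writing $A(x)$ for the cell that contains $x$, put

$$f_n(x)=\frac{n\mu_n\big(A(x)\big)+1}{n/m+1}\,g(x). \tag{1.1}$$

For $d=1$, the quantiles of $g$ supply the partition for every $m$ at once. Berlinet and Rouvière (2005) examined the natural analogue for $d\ge 2$, whose cells are the shells between nested quantile regions. They showed that half-space depth regions fail for the uniform law on a square, because no union of shells approximates the left half of the square. Knowing of no multivariate quantiles that work for every $g$, they turned to product reference densities and their affine images.

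Their example leaves a question open. Does the failure come from the particular depth, or from ordering space by nested convex sets? If some convex ordering does work, how accurate can it be?

We answer both questions for every $d\ge2$. Each reference density admits convex quantile regions that give a consistent estimate, and these regions can be taken arbitrarily close to concentric balls (Corollary 2.1). To describe the rates, suppose that $g$ has a finite ninth moment and consider the maximal risk over densities $f$ such that $f/g$ is 1-Lipschitz with values in $[1/2,3/2]$. A single family of regions, with a suitable number of shells for each $n$, attains a nonincreasing rate $r_n$ if and only if

$$\sum_{n\ge1}\frac{1}{n^{3}\,r_n^{\,d+3}}<\infty . \tag{1.2}$$

If a new family may be drawn for each $n$, the best rate is $n^{-2/(d+3)}$ (Theorem 4.1). The usual rate for Lipschitz densities is $n^{-2/(d+2)}$. A convex ordering therefore costs one dimension, and keeping the same ordering for all sample sizes costs a further factor, described exactly by (1.2). The negative statements hold for every $g$.

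The regions are constructed in Section 2. Section 3 proves that no nested convex sets can do better. The rates are derived in Section 4, and Section 5 contains some comments.

## 2 Construction of the estimator

From now on $d\ge2$. Consistency of (1.1) is governed by the following notion of Csiszár (1973).

**Definition 2.1** *Partitions $\mathcal P_n$ are $\nu$-approximating if, for every measurable set $A$, there are unions $A_n$ of cells of $\mathcal P_n$ with $\nu(A_n\triangle A)\to0$.*

We shall use Theorem 2 of Barron, Györfi and van der Meulen (1992). It states that $D(f,f_n)\to0$ almost surely and in expectation, provided that $D(f,g)<\infty$, the partitions are $\nu$-approximating, and their numbers of cells satisfy $m_n\to\infty$ and $m_n/n\to0$.

**Definition 2.2** *A chain is a family of closed convex subsets of $\mathbb R^d$ that is totally ordered by inclusion. A partition is cut out by the chain if its cells, called shells, are $K_i\setminus K_{i-1}$, $1\le i\le m$, where $K_0=\emptyset$, $K_m=\mathbb R^d$, and $K_1\subset\dots\subset K_{m-1}$ belong to the chain.*

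*A convex quantile family is a chain $(K_t)_{0<t<1}$ with $\nu(K_t)=t$. We then write $\mathcal P_m$ for the partition cut out by $K_{1/m},\dots,K_{(m-1)/m}$.*

Closedness is no restriction, since the boundary of a convex set is negligible.

Convex quantile regions are classical in the theory of data depth (Liu, Parelius and Singh, 1999). Later work obtains localization by other means. The transport ranks of Chernozhukov, Galichon, Hallin and Henry (2017) record a direction as well as a depth. The neighborhoods of Paindaveine and Van Bever (2015) use different depth regions at each point.

The work closest to ours concerns space-filling curves. Pach and Rogers (1983) and Vince and Wilson (1986) constructed planar Peano curves whose initial arcs have convex images. Bochi and Milet (2016) made these images smooth and close to concentric discs, and Paszkiewicz (2024) made the image of every interval convex. In the plane, our consistency statement is close to these results. They do not provide the rates studied here.

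From Bochi and Milet we borrow the idea of slicing the region between two graphs into thin layers and then splitting each layer. They require the successive perturbations to have summable sizes. We shall need only summable squares, and Section 3 shows that this cannot be relaxed. At a single scale, the exponent $d+1$ is familiar from convex hull peeling (Dalal, 2004; Calder and Smart, 2020). The new feature is the exact constraint that links the different scales.

Below, $c$ and $C$ denote positive constants that may change from line to line.

### 2.1 Risk and distortion

Let $\mathcal F$ be the class of densities $f=\ell g$, where $\ell:\mathbb R^d\to[1/2,3/2]$ is 1-Lipschitz. For a partition $\mathcal P$ into cells of equal $\nu$-measure, the *risk* of (1.1) is

$$R_n(\mathcal P)=\sup_{f\in\mathcal F}\mathbf E\,D(f,f_n).$$

For any finite partition, the *distortion* is

$$Q(\mathcal P)=\sum_{A\in\mathcal P,\ \nu(A)>0}\frac1{\nu(A)}\int_A\int_A\min\big(1,|x-x'|^2\big)\,\nu(dx)\,\nu(dx')\in(0,1].$$

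The next lemma uses standard arguments to reduce the statistical problem to a geometric one.

**Lemma 2.1**

*(i) A sequence of finite partitions whose distortions tend to zero is $\nu$-approximating.*

*(ii) There is $c>0$, depending only on $g$, such that every partition $\mathcal P$ into $m\le n$ cells of $\nu$-measure $1/m$ satisfies*

$$c\Big(Q(\mathcal P)+\frac mn\Big)\le R_n(\mathcal P)\le Q(\mathcal P)+\frac mn .$$

**Proof.**
For $\ell\in L^2(\nu)$, let $\bar\ell$ be its $\nu$-average on each cell. Then

$$2\int(\ell-\bar\ell)^2d\nu=\sum_A\frac1{\nu(A)}\int_A\int_A\big(\ell(x)-\ell(x')\big)^2\nu(dx)\,\nu(dx'). \tag{2.1}$$

If the distortions tend to zero, then (2.1) tends to zero for bounded Lipschitz $\ell$, and by density for all $\ell\in L^2(\nu)$. Take $\ell=\mathbf 1_A$ and $A_n=\{\bar\ell>1/2\}$. Since $\nu(A_n\triangle A)\le4\int(\ell-\bar\ell)^2d\nu$, this proves (i).

For (ii), let $f=\ell g\in\mathcal F$ have law $\mu$, and put $\bar f=\bar\ell g$ and $N_A=n\mu_n(A)$. We have $D(f,f_n)=D(f,\bar f)+D(\bar f,f_n)$. As $\ell$ and $\bar\ell$ lie in $[1/2,3/2]$,

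$$\frac13\int(\ell-\bar\ell)^2d\nu\le D(f,\bar f)\le2\int(\ell-\bar\ell)^2d\nu\le Q(\mathcal P).$$

Jensen's inequality and the binomial bound $\mathbf E(N_A+1)^{-1}\le1/\big((n+1)\mu(A)\big)$ give

$$\mathbf ED(\bar f,f_n)=\sum_A\mu(A)\,\mathbf E\log\frac{(n+m)\mu(A)}{N_A+1}\le\log\frac{n+m}{n+1}\le\frac mn .$$

The upper bound follows.

For the lower bound, let $\ell(x)$ be $1$ plus one quarter of $\cos(\xi\cdot x+\theta)$ centered under $\nu$. For $|\xi|\le1$ we have $\ell g\in\mathcal F$. Average over $\theta$ uniform on $[0,2\pi]$ and $\xi$ uniform on the unit ball. The mean of $(\ell(x)-\ell(x'))^2$ is

$$\frac{1-\mathbf E\cos\big(\xi\cdot(x-x')\big)}{16}\ge c\min\big(1,|x-x'|^2\big).$$

Hence $R_n(\mathcal P)\ge cQ(\mathcal P)$ by (2.1). This settles the case $m=1$.

For $m\ge2$, take $f=g$. Then $N_A$ has variance $\sigma^2\ge n/(2m)\ge1/2$ and fourth central moment at most $5\sigma^4$. By Hölder's inequality, $\mathbf E|N_A-n/m|\ge\sigma/\sqrt5$. Pinsker's inequality now gives

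$$\mathbf ED(g,f_n)\ge\frac12\Big(\frac{\mathbf E|N_A-n/m|}{n/m+1}\Big)^2\ge\frac m{80n}.$$

■

### 2.2 Raising a convex graph by small steps

Put $p=d-1$ and $L=2^{d+2}$. Let $B$ be the function on $\mathbb R^p$ obtained as the tensor product of $p$ copies of the cubic B-spline $\mathbf 1_{[0,1]}^{*4}$. It is $C^2$ with Lipschitz Hessian, has integral one, is at most one, and is positive exactly on $(0,4)^p$.

Taking the fourth convolution power of $\mathbf 1_{[0,1)}(t)=\sum_{i=0}^{L-1}\mathbf 1_{[0,1)}(Lt-i)$ gives the classical two-scale relation

$$B(z)=\sum_{i\in I}c_i\,B(Lz-i),\qquad I=\{0,\dots,4(L-1)\}^p,\quad 0<c_i\le1. \tag{2.2}$$

The integer translates of $B$ have bounded overlap. Hence there is $C_0=C_0(d)\ge1$ such that every function $\sigma=\sum_{i\in\mathbb Z^p}\theta_iB(L^k\cdot-i)$ with $0\le\theta_i\le h$ satisfies

$$\|\nabla^2\sigma\|\le C_0hL^{2k},\qquad \operatorname{Lip}(\nabla^2\sigma)\le C_0hL^{3k}. \tag{2.3}$$

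Matrix norms are operator norms.

**Lemma 2.2** *Let $(\varepsilon_k)_{k\ge0}$ be positive numbers with*

$$\varepsilon_0\ge1,\qquad \frac12\le\frac{\varepsilon_{k+1}}{\varepsilon_k}\le2,\qquad\sum_k\varepsilon_k^2\le\Gamma .$$

*For each $k\ge0$ there is a finite sequence $0=V_{k,0}\le V_{k,1}\le\dots\le V_{k,N_k}=B$ of $C^2$ functions on $\mathbb R^p$ such that:*

*(i) the $k$-th sequence is a subsequence of the $(k+1)$-th;*

*(ii) $V_{k,j}-V_{k,j-1}$ vanishes outside a cube of side $4L^{-k}$;*

*(iii) $\nabla^2V_{k,j}\succeq-C\,\mathrm{Id}$ and $|\nabla V_{k,j}|\le C$;*

*(iv) $N_k\le CL^{k(d+1)}/\varepsilon_k$.*

*The constant $C$ depends only on $d$ and $\Gamma$.*

**Proof.**
Set $\delta=\big(2(16\sqrt p+3)C_0\sqrt\Gamma\big)^{-1}$. A *block of generation $k$* is a pair $\alpha=(u,\varphi)$, where $u$ is $C^2$ and $\varphi=h_\alpha B(L^k\cdot-i_\alpha)$ with $h_\alpha>0$ and $i_\alpha\in\mathbb Z^p$. It represents the step from $u$ to $u+\varphi$. Its weight and its curvature matrix are

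$$w_\alpha=\int\varphi=h_\alpha L^{-kp},\qquad S_\alpha=\frac1{w_\alpha}\int\varphi\,\nabla^2\Big(u+\frac\varphi2\Big).$$

Let $\lambda_\alpha$ be the smallest eigenvalue of $S_\alpha$. Blocks are generated as follows.

- The only block of generation $0$ is $(|z|^2/2,\ \delta B)$;
- Given a block $\alpha=(u,\varphi)$ of generation $k$ with $\lambda_\alpha>0$, put

$$n_\alpha=\Big\lceil\frac{h_\alpha L^{2(k+1)}}{\delta\,\varepsilon_{k+1}\lambda_\alpha}\Big\rceil;$$

- Use (2.2) to write $\varphi/n_\alpha=\sum_{i\in I}\varphi_i$, where $\varphi_i=(c_ih_\alpha/n_\alpha)\,B(L^{k+1}\cdot-Li_\alpha-i)$;
- Order $I$, and pass from $u$ to $u+\varphi$ by going through the list $(\varphi_i)$ exactly $n_\alpha$ times. The children of $\alpha$ are thus

$$\Big(u+\frac j{n_\alpha}\varphi+\sum_{i'<i}\varphi_{i'},\ \varphi_i\Big),\qquad0\le j<n_\alpha,\ i\in I.$$

*Step 1: convexity.* We show by induction that each block of generation $k$ has $\lambda_\alpha>0$ and that, for $0\le\theta\le1$, the function $u+\theta\varphi$ is convex and

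$$\|\nabla^2\varphi\|\le2C_0\delta\varepsilon_k\lambda_\alpha,\qquad \operatorname{Lip}_{\operatorname{supp}\varphi}\nabla^2(u+\theta\varphi)\le4C_0\delta\varepsilon_k\lambda_\alpha L^k. \tag{2.4}$$

For $k=0$ this follows from (2.3), since $C_0\delta\le1/2$ gives $\nabla^2(u+\theta\varphi)\succeq\mathrm{Id}/2$.

Assume the claim for $\alpha$. The matrix $S_\alpha$ is an average of $\nabla^2(u+\varphi/2)$ over $\operatorname{supp}\varphi$, a cube of diameter $4\sqrt pL^{-k}$. On that cube, therefore,

$$\|\nabla^2(u+\theta\varphi)-S_\alpha\|\le(16\sqrt p+1)C_0\delta\varepsilon_k\lambda_\alpha .$$

Let $\alpha'=(u',\varphi')$ be a child. For $0\le\theta'\le1$ we can write $u'+\theta'\varphi'=u+\theta\varphi+\sigma$, where $\theta\in[0,1]$ and $\sigma$ is a combination of the $\varphi_i$ with coefficients in $[0,1]$. By (2.3) and the choice of $n_\alpha$,

$$\|\nabla^2\sigma\|\le C_0\delta\varepsilon_{k+1}\lambda_\alpha,\qquad\operatorname{Lip}(\nabla^2\sigma)\le C_0\delta\varepsilon_{k+1}\lambda_\alpha L^{k+1}. \tag{2.5}$$

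Using $\varepsilon_{k+1}\le2\varepsilon_k$ and $\max(1,\varepsilon_k)\le\sqrt\Gamma$, we obtain on $\operatorname{supp}\varphi$

$$\|\nabla^2(u'+\theta'\varphi')-S_\alpha\|\le\frac{\varepsilon_k\lambda_\alpha}{2\sqrt\Gamma}\le\frac{\lambda_\alpha}2\min(1,\varepsilon_k). \tag{2.6}$$

Thus $u'+\theta'\varphi'$ has a positive definite Hessian on $\operatorname{supp}\varphi$. It equals $u$ elsewhere, so it is convex. Averaging (2.6) gives

$$\|S_{\alpha'}-S_\alpha\|\le\varepsilon_k\lambda_\alpha/2,\qquad\lambda_{\alpha'}\ge\lambda_\alpha/2. \tag{2.7}$$

The first bound in (2.4) for $\alpha'$ follows from (2.5) with $\sigma=\varphi'$. For the second, the Lipschitz constant is at most

$$4C_0\delta\varepsilon_k\lambda_\alpha L^k+C_0\delta\varepsilon_{k+1}\lambda_\alpha L^{k+1}\le\Big(\frac8L+1\Big)C_0\delta\varepsilon_{k+1}\lambda_\alpha L^{k+1}\le4C_0\delta\varepsilon_{k+1}\lambda_{\alpha'}L^{k+1}.$$

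*Step 2: the curvature matrices form a martingale.* Let $\phi_1,\dots,\phi_N$ be the bumps of the successive children of $\alpha$, so that $\sum_j\phi_j=\varphi$. Integration by parts gives $\int\phi_j\nabla^2\phi_{j'}=\int\phi_{j'}\nabla^2\phi_j$. Summing over the children, we get $\sum w_{\alpha'}=w_\alpha$ and

$$\sum_{\alpha'}w_{\alpha'}S_{\alpha'}=\sum_j\int\phi_j\nabla^2\Big(u+\sum_{j'<j}\phi_{j'}+\frac{\phi_j}2\Big)=\int\varphi\,\nabla^2\Big(u+\frac\varphi2\Big)=w_\alpha S_\alpha. \tag{2.8}$$

Write $S=S_\alpha$ and $Z=S_{\alpha'}-S$. Then

$$S_{\alpha'}^{-1}=S^{-1}-S^{-1}ZS^{-1}+S^{-1}ZS_{\alpha'}^{-1}ZS^{-1}.$$

By (2.8), the middle term has weighted mean zero. By (2.7), the last term has norm at most $\varepsilon_k^2/(2\lambda_\alpha)$. Hence

$$\sum_{\alpha'}w_{\alpha'}\operatorname{tr}S_{\alpha'}^{-1}\le(1+p\varepsilon_k^2)\,w_\alpha\operatorname{tr}S_\alpha^{-1}.$$

Iterating, we find for every $k$

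$$\sum_{\alpha\text{ of generation }k}\frac{w_\alpha}{\lambda_\alpha}\le2p\,\delta\,e^{p\Gamma}. \tag{2.9}$$

*Step 3: counting.* Let $N_k$ be the number of blocks of generation $k$. Since $I$ has at most $(4L)^p$ elements and $h_\alpha=w_\alpha L^{kp}$, inequality (2.9) gives

$$N_{k+1}\le(4L)^p\sum_\alpha n_\alpha\le(4L)^pN_k+C\,\frac{L^{(k+1)(d+1)}}{\varepsilon_{k+1}} .$$

The numbers $x_k=N_k\varepsilon_kL^{-k(d+1)}$ therefore satisfy $x_{k+1}\le2\cdot4^pL^{-2}x_k+C\le x_k/2+C$. As $x_0\le\sqrt\Gamma$, this proves (iv).

Finally, let the $V_{k,j}$ be the functions $(u-|z|^2/2)/\delta$, as $u$ runs through the endpoints of the blocks of generation $k$. Properties (i) and (ii) hold by construction. Step 1 gives $\nabla^2V_{k,j}\succeq-\mathrm{Id}/\delta$. Together with $0\le V_{k,j}\le1$, this gives $|\nabla V_{k,j}|\le1+1/(2\delta)$.

■

### 2.3 Quantile regions close to balls

We now transfer these graphs to spheres. Let $\mathbb B(\rho)$ be the closed ball of radius $\rho$ centered at the origin.

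**Theorem 2.1** *Let $g$ be a density on $\mathbb R^d$ and let $\tau>0$. Let $M_k\in(0,\infty]$, $k\ge0$, satisfy*

$$\sum_{k\ge0}\frac{4^{k(d+1)}}{M_k^2}\le\Gamma_0<\infty .$$

*There is a convex quantile family, each member of which lies between two concentric balls with ratio of radii at most $1+\tau$, such that:*

*(i) $Q(\mathcal P_m)\to0$ as $m\to\infty$;*

*(ii) if $\int|x|^9g(x)\,dx<\infty$, then $Q(\mathcal P_m)\le C4^{-k}$ for all $k$ and all $m\ge M_k$, where $C$ depends only on $g$, $\tau$ and $\Gamma_0$.*

**Proof.**
Put $\kappa(k)=\lfloor k/(d+2)\rfloor$ and

$$\varepsilon_l^2=4^{-l}+\sum_{k\ge0}\frac{4^{k(d+1)}}{M_k^2}\,4^{-|l-\kappa(k)|}.$$

This sequence satisfies the assumptions of Lemma 2.2 with $\Gamma=2+2\Gamma_0$. Moreover $M_k\ge L^{\kappa(k)(d+1)}/\varepsilon_{\kappa(k)}$ and $L^{-2\kappa(k)}\le L^24^{-k}$. For (ii) it is thus enough to prove that, for every $k$,

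$$Q(\mathcal P_m)\le CL^{-2k}\quad\text{whenever } m\ge L^{k(d+1)}/\varepsilon_k. \tag{2.10}$$

*Step 1: a chain.* Fix unit vectors $e_1,\dots,e_q$ and a smooth partition of unity $\psi_1,\dots,\psi_q$ on the unit sphere, with $\psi_i$ supported in $\{x\cdot e_i>1/2\}$. Identify the hyperplane $\Pi_i=\{x\cdot e_i=1\}$ with $\mathbb R^p$ by an isometry that sends $e_i$ to $(2,\dots,2)$. The cone over the support of $\psi_i$ meets $\Pi_i$ in a compact subset of $(0,4)^p$. Therefore

$$\omega_i(x)=|x|\,\psi_i(x/|x|)/B(x),\qquad x\in\Pi_i,$$

extended by zero, is a nonnegative $C^2$ function with compact support.

For a function $V$ from Lemma 2.2, let $H_i[V]$ be the positively homogeneous function of degree one that equals $\omega_iV$ on $\Pi_i$ and vanishes on $\{x\cdot e_i\le0\}$. Note that $\sum_iH_i[B](x)=|x|$.

By Lemma 2.2 (iii), the Hessian of $\omega_iV$ is bounded below, uniformly in $V$. The Hessian of the restriction of $|x|$ to $\Pi_i$ is uniformly positive definite on the support of $\omega_i$. So there is $C_1=C_1(d,\Gamma)$ such that $C_1|x|+H_i[V]$ is convex on $\Pi_i$, and hence on $\{x\cdot e_i>0\}$ by homogeneity. On $\{x\cdot e_i<|x|/2\}$ this function equals $C_1|x|$. It is thus locally convex away from the origin, and by continuity it is convex on $\mathbb R^d$.

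Decreasing $\tau$ if necessary, assume that $\tau\le\min(1,1/(qC_1))$. The functions

$$U=|x|+\tau\Big(\sum_{i'<i}H_{i'}[B]+H_i[V]\Big)$$

are then convex. As $i$ runs from $1$ to $q$ and $V$ runs through the $l$-th sequence, they increase from $|x|$ to $(1+\tau)|x|$ in $qN_l$ steps.

Put $\rho_j=(1+\tau)^j$ for $j\in\mathbb Z$. The sets $\{U\le\rho_j\}$ form a countable chain $\mathcal K$ of compact convex sets. For each $l$, they divide the annulus $\mathbb B(\rho_j)\setminus\mathbb B(\rho_{j-1})$ into $qN_l$ *pieces of generation $l$*, of the form $\{U\le\rho_j<U'\}$.

The functions $U$ and $U'$ are sublinear and lie between $|x|$ and $2|x|$, so they are 2-Lipschitz. By Lemma 2.2 (ii), they agree on the unit sphere outside a set of diameter at most $CL^{-l}$. Their difference on the sphere is therefore at most $CL^{-l}$. It follows that

$$\text{each piece of generation } l \text{ in annulus } j \text{ has diameter at most } C\rho_jL^{-l}. \tag{2.11}$$

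*Step 2: the quantile family.* By (2.11) and absolute continuity, the values $\nu(K)$, $K\in\mathcal K$, are dense in $[0,1]$. Define

$$K_t=\bigcap\{K\in\mathcal K:\nu(K)\ge t\}.$$

Then $\nu(K_t)=t$. A set $K\in\mathcal K$ contains $K_t$ if $\nu(K)\ge t$, and is contained in $K_t$ otherwise. In particular, $K_t$ lies between two consecutive balls $\mathbb B(\rho_j)$.

Attach to a piece $K\setminus K'$ the interval $[\nu(K'),\nu(K)]$, and to the $i$-th shell of $\mathcal P_m$ the interval $[(i-1)/m,i/m]$. If the interval of a shell lies in that of a piece, then the shell lies in the piece up to a $\nu$-null set.

*Step 3: proof of (i).* Fix $J$ and $l$, and consider the $2JqN_l$ pieces of generation $l$ in the annuli $-J<j\le J$. At most $2JqN_l+1$ shells have an endpoint of one of these pieces in the interior of their interval. Hence

$$Q(\mathcal P_m)\le\nu\{|x|\le\rho_{-J}\}+\nu\{|x|>\rho_J\}+\frac{2JqN_l+1}m+C\rho_J^2L^{-2l}.$$

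Let $m$, then $l$, then $J$ tend to infinity.

*Step 4: proof of (2.10).* For $i<m$, give the $i$-th shell a type $(j,l)$. Here $j$ is the smallest integer with $\nu(\mathbb B(\rho_j))\ge i/m$. The integer $l$ is the first generation at which the interval of the shell lies in the interval of no piece of annulus $j$.

Up to a null set, a shell of type $(j,l)$ has diameter at most $C\rho_jL^{-l}$. This follows from (2.11) if $l\ge1$, and from inclusion in $\mathbb B(\rho_j)$ if $l=0$.

There are at most $qN_l$ shells of type $(j,l)$, because the interval of each contains in its interior the left endpoint of a piece of generation $l$ of annulus $j$. Their total measure is also at most $\pi_j=\nu\{|x|>\rho_{j-1}\}$, because their intervals lie in $[1-\pi_j-1/m,\,1-1/m]$. The last shell contributes at most $1/m$ to the distortion. Therefore

$$Q(\mathcal P_m)\le\frac1m+C\sum_{j\in\mathbb Z}\rho_j^2\sum_{l\ge0}L^{-2l}\min\Big(\pi_j,\frac{N_l}m\Big).$$

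Let $m\ge L^{k(d+1)}/\varepsilon_k$, so that $1/m\le CL^{-2k}$. For $l\le k$, Lemma 2.2 (iv) gives $N_l/m\le C(2L^{-3})^{k-l}$. Since $\min(x,y)\le x^{1/4}y^{3/4}$ and $L\ge16$,

$$L^{-2l}\min(\pi_j,N_l/m)\le C\pi_j^{1/4}L^{-2k}\,2^{-(k-l)/4}.$$

For $l>k$, bound the minimum by $\pi_j^{1/4}$. Summing over $l$ yields

$$Q(\mathcal P_m)\le CL^{-2k}\Big(1+\sum_j\rho_j^2\pi_j^{1/4}\Big).$$

The series converges because $\pi_j\le\min(1,C\rho_j^{-9})$.

■

Theorem 2.1 (i), Lemma 2.1 (i) and the consistency theorem quoted above have the following consequence.

**Corollary 2.1** *Every reference density $g$ on $\mathbb R^d$ has a convex quantile family, as close to concentric balls as desired in the sense of Theorem 2.1, with the following property. If $D(f,g)<\infty$, $m_n\to\infty$ and $m_n/n\to0$, then the modified histogram built on $\mathcal P_{m_n}$ satisfies $D(f,f_n)\to0$ almost surely and in expectation.*

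## 3 A lower bound for nested convex sets

The series in Theorem 2.1 came from the quadratic variation of a martingale in one particular construction. We now show that it constrains every chain. No assumption on $g$ is needed, and the cells need not have equal measure.

**Theorem 3.1** *For every density $g$ on $\mathbb R^d$ there is a constant $C$ with the following property. Suppose that, for each $k$ in a set $\mathcal N$ of nonnegative integers, a partition has $m_k$ cells and distortion at most $4^{-k}$. If all these partitions are cut out by the same chain, then*

$$\sum_{k\in\mathcal N}\frac{4^{k(d+1)}}{m_k^2}\le C .$$

We shall represent part of the chain by moving convex graphs and smooth them by the heat equation. A Fisher-type information then has a bounded integral over all scales. On the other hand, small shells force it to be large at their own scale.

Fix $\Lambda,T_0>0$. A *sweep* is a family $(u_t)_{0\le t\le T}$ of convex $\Lambda$-Lipschitz functions on $\mathbb R^p$, with $T\ge T_0$, such that:

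- $u_t$ is nondecreasing, continuous and piecewise affine in $t$, with finitely many pieces;
- $u_t=u_0$ outside the unit ball;
- $\int(u_t-u_0)=t$.

The velocity $\beta_t=\partial_tu_t$ is then a probability density. Both $T$ and $\|\nabla(u_T-u_0)\|_1$ are bounded in terms of $d$ and $\Lambda$.

With $G_s(z)=(4\pi s)^{-p/2}e^{-|z|^2/(4s)}$, define

$$a_{s,t}=\Delta(G_s*u_t)\ge0,\qquad b_{s,t}=G_s*\beta_t,\qquad\mathcal I(s)=\int_0^T\!\!\int\frac{|\nabla a_{s,t}|^2}{(1+a_{s,t})^2}\,b_{s,t}\,dz\,dt .$$

In the next two lemmas, constants depend only on $d$, $\Lambda$ and $T_0$. The first computation is modeled on de Bruijn's identity (Stam, 1959).

**Lemma 3.1** *Every sweep satisfies*

$$\int_0^1\mathcal I(s)\,ds\le C\qquad\text{and}\qquad\sup_{s>0}\int_0^T\!\!\int a_{s,t}\,b_{s,t}\,dz\,dt\le C .$$

**Proof.**
We have $\partial_sa=\Delta a$, $\partial_sb=\Delta b$ and $\partial_ta=\Delta b$. Since $u_t$ is Lipschitz, $0\le a\le Cs^{-1/2}$. Locally uniformly in $s>0$, the spatial derivatives of $a$ are bounded, while $b$ and its spatial derivatives have Gaussian decay. This justifies the differentiations and integrations by parts below.

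Put $w=\log(1+a)$ and $\mathcal J(s)=\int_0^T\!\int wb\,dz\,dt\ge0$. As $\partial_sw=\Delta w+|\nabla w|^2$,

$$\mathcal J'(s)=\mathcal I(s)+2\int_0^T\!\!\int w\,\Delta b\,dz\,dt .$$

Now $w\,\Delta b=\partial_t\Psi(a)$, where $\Psi$ is a primitive of $\log(1+\cdot)$. Hence

$$\mathcal J'(s)=\mathcal I(s)+2\int\big(\Psi(a_{s,T})-\Psi(a_{s,0})\big)\,dz .$$

The last integral is bounded in absolute value by

$$\log(1+Cs^{-1/2})\,\|\Delta G_s*(u_T-u_0)\|_1\le Cs^{-1/2}\log(1+Cs^{-1/2}),$$

which is integrable on $(0,1)$. Since $\mathcal J\ge0$ and $\mathcal J(1)\le C$, the first assertion follows.

For the second, put $\Phi_t=G_s*(u_t-u_0)$. Then $a_{s,t}=a_{s,0}+\Delta\Phi_t$ and $b_{s,t}=\partial_t\Phi_t$. Therefore

$$\int_0^T\!\!\int ab\,dz\,dt=-\int\nabla(G_s*u_0)\cdot\nabla\Phi_T-\frac12\int|\nabla\Phi_T|^2\le\Lambda\,\|\nabla(u_T-u_0)\|_1 .$$

■

**Lemma 3.2** *There is $\eta\in(0,1/16]$, depending only on $d$, with the following property. Let $s>0$. Suppose that $[0,T]$ is divided into at most $m$ intervals $E$, with associated points $z_E\in\mathbb R^p$, such that*

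$$\sum_E\int_E\int_{|z-z_E|>\eta\sqrt s}\beta_t(z)\,dz\,dt\le\frac{\eta T}4. \tag{3.1}$$

*Then $\mathcal I(s)\ge c\,m^{-2}s^{-(d+2)}$.*

**Proof.**
Let $\chi=\nabla\Delta G_1$ and

$$\Theta(\zeta)=\int_{|z|\le1}\chi(z)\cdot\chi(z-\zeta)\,dz .$$

The function $\Theta$ is bounded and continuous, and $\Theta(0)>0$. Choose $\eta\le1/16$ so that $\Theta(\zeta)\ge\Theta(0)/2$ for $|\zeta|\le\eta$ and $\eta\|\Theta\|_\infty\le\Theta(0)/16$.

Call an interval $E$ of length $v$ *good* if $v\ge T/(4m)$ and its term in (3.1) is at most $\eta v$. Each condition excludes intervals of total length at most $T/4$. The good intervals thus have total length at least $T/2$.

Fix a good interval $E$, and let $\Omega$ be the ball with center $z_E$ and radius $\sqrt s$. Put

$$F(t)=\int_\Omega\chi\Big(\frac{z-z_E}{\sqrt s}\Big)\cdot\nabla a_{s,t}(z)\,dz .$$

By scaling,

$$F'(t)=s^{-3/2}\int\Theta\Big(\frac{z-z_E}{\sqrt s}\Big)\beta_t(z)\,dz .$$

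For $t$ in the first half of $E$, it follows that

$$F(t+v/2)-F(t)\ge s^{-3/2}\Big(\frac{\Theta(0)}2\Big(\frac v2-\eta v\Big)-\|\Theta\|_\infty\,\eta v\Big)\ge\frac{\Theta(0)}8\,v\,s^{-3/2}.$$

Hence $|F|\ge\Theta(0)\,v\,s^{-3/2}/16$ on a subset of $E$ of measure at least $v/2$. At these times, the Cauchy–Schwarz inequality gives

$$\int_\Omega|\nabla a_{s,t}|^2\,dz\ge c\,v^2s^{-3-p/2}. \tag{3.2}$$

Next, $\int_\Omega\beta_t\ge1/2$ for all $t\in E$ outside a set of measure $2\eta v\le v/8$. At such times,

$$b_{s,t}\ge cs^{-p/2}\quad\text{and}\quad b_{2s,t}\ge cs^{-p/2}\quad\text{on }\Omega. \tag{3.3}$$

Summing over the good intervals, we find that (3.2) and (3.3) both hold on a set of times of measure at least $3T/16$.

It remains to bound $a$. For $z,z'\in\Omega$ and every $\zeta$, we have $G_s(z-\zeta)\le CG_{2s}(z'-\zeta)$. Since $u_t$ is convex, $\Delta u_t$ is a nonnegative measure. Whenever (3.3) holds, we therefore have

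$$\sup_\Omega a_{s,t}\le C\inf_\Omega a_{2s,t}\le C\int a_{2s,t}\,b_{2s,t}\,dz .$$

By Lemma 3.1 and Markov's inequality, the right-hand side is bounded by a constant outside a set of times of measure $T/16$.

There remains a set of times of measure at least $T/8$ on which

$$\int\frac{|\nabla a_{s,t}|^2}{(1+a_{s,t})^2}\,b_{s,t}\,dz\ge c\Big(\frac T{4m}\Big)^2s^{-3-p}.$$

Since $3+p=d+2$, the lemma is proved.

■

**Proof of Theorem 3.1.**
We may assume that $\mathcal N$ and the chain are finite.

*Step 1: from a chain to a sweep.* First consider a finite chain of subsets of a closed ball $\mathbb B$ of radius one, with $\mathbb B$ as its largest member.

We may add to the chain a set $K_*$ whose volume is half that of $\mathbb B$. Indeed, between consecutive nonempty members $K\subset K'$, the volume of $\{x\in K':\operatorname{dist}(x,K)\le t\}$ varies continuously with $t$. If necessary, a single point can first be inserted as the smallest nonempty member.

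By John's theorem, $K_*$ contains a ball of radius $\rho_*=\rho_*(d)\in(0,1)$. Take its center as the origin, so that $\mathbb B\subset\mathbb B(2)$. The ball $\mathbb B(2)$ is covered by half-cylinders of radius $\rho_*/2$ issued from the origin, in a number depending only on $d$. One of them meets $\mathbb B\setminus K_*$ in a set of volume at least $T_0=T_0(d)>0$. Choose orthonormal coordinates $x=(z,y)\in\mathbb R^p\times\mathbb R$ in which it is $\{|z|\le\rho_*/2,\ y\le0\}$.

For a member $K\supset K_*$ and $|z|\le\rho_*$, put $v_K(z)=\min\{y:(z,y)\in K\}$. This function is convex with values in $[-2,0]$. It is therefore $(8/\rho_*)$-Lipschitz on $\{|z|\le3\rho_*/4\}$. Let

$$W(z)=-2+\frac{16}{\rho_*}\Big(|z|-\frac{\rho_*}2\Big)_+ .$$

Define $u_K=\max(v_K,W)$ on $\{|z|\le3\rho_*/4\}$ and $u_K=W$ elsewhere. Then $u_K=W$ for $|z|\ge5\rho_*/8$, and $u_K=v_K$ for $|z|\le\rho_*/2$. Consequently $u_K$ is convex and $\Lambda$-Lipschitz on $\mathbb R^p$, with $\Lambda=16/\rho_*$, and $\int(u_{K_*}-u_{\mathbb B})\ge T_0$.

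If $K\supset K'\supset K_*$, then $u_K\le u_{K'}$ and

$$\{(z,y):u_K(z)<y<u_{K'}(z)\}\subset K\setminus K'. \tag{3.4}$$

Indeed, a point of the left-hand set satisfies $v_K(z)<y<v_{K'}(z)\le0$.

List the functions $u_K$ in increasing order, interpolate linearly between them, and parametrize by the integral. This gives a sweep whose constants $\Lambda$ and $T_0$ depend only on $d$.

*Step 2: choice of a ball.* Choose $g_0>0$ such that $\{g\ge g_0\}$ has positive volume. By the Lebesgue density theorem, there is a closed ball of radius $\rho\le1$ in which $\{g<g_0\}$ has volume at most $\eta T_0\rho^d/8$. This ball depends only on $g$. Intersect the given chain with it, add the ball itself, dilate by $1/\rho$, and apply Step 1.

*Step 3: conclusion.* Let $k\in\mathcal N$. By the definition of the distortion, we can attach to each cell $A$ of the corresponding partition a point $x_A$ such that

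$$\sum_A\int_A\min\big(1,|x-x_A|^2\big)\,\nu(dx)\le4^{-k}.$$

Let $s\le1$. The points $x$ of the chosen ball with $|x-x_{A(x)}|>\rho\eta\sqrt s$ form a set of volume at most

$$\frac{\eta T_0\rho^d}8+\frac{4^{-k}}{g_0\rho^2\eta^2s}.$$

After dilation, this volume is at most $\eta T_0/4$ as soon as

$$s\ge s_k:=\frac{8\cdot4^{-k}}{g_0\,\rho^{d+2}\eta^3T_0}.$$

The sets that cut out the partition divide $[0,T]$ into at most $m_k$ intervals. By (3.4), the region swept during each interval $E$ lies in the dilate of one cell $A$. Let $z_E$ be the $z$-coordinate of the dilate of $x_A$. The left-hand side of (3.1) is then bounded by the volume just estimated. Lemma 3.2 gives

$$\mathcal I(s)\ge c\,m_k^{-2}s^{-(d+2)}\qquad\text{for } s_k\le s\le1 .$$

If $4s_k\le1$, the integral of $\mathcal I$ over $[s_k,4s_k]$ is thus at least $c\,4^{k(d+1)}/m_k^2$. These intervals have disjoint interiors, so Lemma 3.1 bounds the sum over all such $k$. The other values of $k$ are bounded in terms of $g$, and for them we use $m_k\ge1$.

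■

Together, Theorems 2.1 and 3.1 characterize the attainable distortions.

**Corollary 3.1** *Assume that $\int|x|^9g(x)\,dx<\infty$.*

*(i) Let $(M_k)$ be positive integers. There are a convex quantile family and a constant $C$ such that $Q(\mathcal P_m)\le C4^{-k}$ for all $k$ and all $m\ge M_k$ if and only if $\sum_k4^{k(d+1)}/M_k^2<\infty$.*

*(ii) For each $m$, the infimum of $Q(\mathcal P)$ over partitions into $m$ convex shells of equal $\nu$-measure, that is, over such partitions cut out by any chain, lies between $c\,m^{-2/(d+1)}$ and $C\,m^{-2/(d+1)}$.*

*(iii) Every fixed convex quantile family satisfies $m^{2/(d+1)}Q(\mathcal P_m)\to\infty$.*

*The necessity in (i), the lower bound in (ii), and (iii) hold without the moment assumption.*

**Proof.**
Sufficiency in (i) is Theorem 2.1. Necessity is Theorem 3.1, after shifting $k$ by a constant.

For the lower bound in (ii), apply Theorem 3.1 to one partition, with the integer $k$ such that $4^{-k-1}<Q(\mathcal P)\le4^{-k}$. For the upper bound, choose $k$ with $2^{k(d+1)}\le m<2^{(k+1)(d+1)}$. Apply Theorem 2.1 with $M_k=2^{k(d+1)}$ and all other terms infinite, so that $\Gamma_0=1$.

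If (iii) failed, the series of Theorem 3.1 would have infinitely many terms bounded away from zero.

■

## 4 Rates of convergence

We return to the estimate (1.1). The partitions and their numbers of cells may depend on $g$ and $n$, but not on the observations.

**Theorem 4.1** *Let $d\ge2$ and assume that $\int|x|^9g(x)\,dx<\infty$.*

*(i) Let $(r_n)$ be a nonincreasing sequence in $(0,1]$. There are a convex quantile family and integers $1\le m_n\le n$ with $R_n(\mathcal P_{m_n})=O(r_n)$ if and only if*

$$\sum_{n\ge1}\frac1{n^3\,r_n^{\,d+3}}<\infty .$$

*(ii) If the chain may depend on $n$, the infimum of $R_n(\mathcal P)$ over partitions into at most $n$ shells of equal $\nu$-measure lies between $c\,n^{-2/(d+3)}$ and $C\,n^{-2/(d+3)}$.*

*The necessity in (i) and the lower bound in (ii) hold for every density $g$.*

**Proof.**
Let $n_k$ be the first $n$ with $r_n\le4^{-k}$, and put $n_k=\infty$ if there is none. Up to constant factors, $r_n^{-(d+3)}$ equals $\sum_{k:\,n_k\le n}4^{k(d+3)}$, and $\sum_{n\ge n_k}n^{-3}$ equals $n_k^{-2}$. The series in (i) therefore converges if and only if

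$$\sum_k\frac{4^{k(d+3)}}{n_k^2}<\infty. \tag{4.1}$$

Suppose that $R_n(\mathcal P_{m_n})\le Cr_n$. Whenever $n_k$ is finite, Lemma 2.1 gives

$$Q(\mathcal P_{m_{n_k}})\le C4^{-k}\qquad\text{and}\qquad m_{n_k}\le Cn_k4^{-k}.$$

After shifting $k$ by a constant, Theorem 3.1 yields (4.1).

Conversely, assume (4.1) and apply Theorem 2.1 with $M_k=n_k4^{-k}$. Given $n$, choose $k$ with $4^{-k-1}<r_n\le4^{-k}$ and put $m_n=\lceil n4^{-k}\rceil$. Then $n\ge n_k$, so $m_n\ge M_k$. By (4.1), $1/n\le1/n_k\le C4^{-k}$. Lemma 2.1 now gives

$$R_n(\mathcal P_{m_n})\le C4^{-k}+4^{-k}+\frac1n\le Cr_n .$$

This proves (i).

By Lemma 2.1 and Corollary 3.1 (ii), the infimum in (ii) is comparable to $\min_{m\le n}\big(m^{-2/(d+1)}+m/n\big)$, which has order $n^{-2/(d+3)}$.

■

In particular, one convex quantile family can attain the rate $n^{-2/(d+3)}(\log n)^\gamma$ if and only if $\gamma>1/(d+3)$.

Table 1 compares these results with the regular modified histograms of Berlinet and Rouvière (2005), when $g$ is uniform on the unit cube. The first row follows from Lemma 2.1, since $m$ congruent cubes have distortion at most $d\,m^{-2/d}$. The distortion in the last row follows from Corollary 3.1 (i), with $M_k$ of order $2^{k(d+1)}k^{\beta(d+1)/2}$.

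Table 1: Attainable orders of distortion and risk for the uniform reference density on $[0,1]^d$.

| Cells | Distortion | Risk |
|---|---|---|
| Regular grid | $m^{-2/d}$ | $n^{-2/(d+2)}$ |
| Shells of a chain redrawn for each $m$ | $m^{-2/(d+1)}$ | $n^{-2/(d+3)}$ |
| Shells of one convex quantile family | $m^{-2/(d+1)}(\log m)^{\beta}$ iff $\beta>\frac1{d+1}$ | $n^{-2/(d+3)}(\log n)^{\gamma}$ iff $\gamma>\frac1{d+3}$ |

## 5 Concluding Remarks

1) The exponent of the logarithm reflects cancellation between scales. Adding the bounds on the successive Hessians in Lemma 2.2 would require $\sum_k\varepsilon_k<\infty$, and would give only $\gamma>2/(d+3)$. Identity (2.8) makes the first-order changes of curvature cancel on average. Theorem 3.1 shows that no chain avoids the second-order changes.

2) The chain $\mathcal K$ does not depend on $g$, which serves only to label its members by their probabilities. Affine images of chains are again chains. The balls of Theorem 2.1 can therefore be replaced by ellipsoids of any prescribed center and shape.

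3) The results describe what convex quantile regions can achieve in principle. The constants in the construction are large, and we have not tried to optimize the moment assumption. The lower bounds on the risk concern partitions fixed before sampling. They do not cover regions fitted to the observations.
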